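# A Short Proof of a Corrected Weak-Detector Theorem for GRU Networks with Integral Action

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offset-free predictive control of a Gated Recurrent Unit (GRU) model can be based on an observer for the network augmented with an integrator. Bonassi, Oliveira da Silva and Scattolini stated that their observer is a weak detector whenever a gain inequality holds and a $2\times2$ matrix is Schur stable. As printed, this statement is false, and a one-neuron network refutes it. We correct one entry of the matrix and give a short proof of the resulting theorem, with the same observer, gain inequality and conclusion. The proof is a one-step contraction in a weighted maximum norm, and it yields an explicit $\mathcal C^1$ Lyapunov function. We also show that the printed hypotheses still imply weak detectability of the augmented system, and that every global minimizer of the original tuning problem gives a weak detector.

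**Keywords:** Gated Recurrent Units, State Observers, Weak Detectability, Offset-free Tracking

## 1. Introduction

Gated recurrent networks are now common prediction models in Model Predictive Control (MPC). Their state is not measured, so closed-loop guarantees depend on an observer. In the scheme of Magni et al. (2001), the model is augmented with an integrator and the observer must be a *weak detector*, meaning that its error admits a $\mathcal C^1$ Lyapunov function.

For GRUs, Bonassi et al. (2021a) gave a condition on the weights that ensures Incremental Input-to-State Stability (δISS). Building on it, Bonassi et al. (2021b), henceforth the *source paper*, proposed an observer for the augmented GRU. Their main result, Theorem 2, is a sufficient condition for this observer to be a weak detector. Related GRU observers were later designed by Bonassi et al. (2024), by Schimperna and Magni (2024) and, with disturbance estimation, by Masero et al. (2024).

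The proof in the source paper is the only one we know for the observer with integral action, and it is our term of comparison. It bounds the error componentwise, assembles a two-dimensional comparison system, solves a matrix Lyapunov equation, and transfers the resulting quadratic form back to the error. The coefficients of the comparison system are collected incorrectly, and the printed theorem is false. In addition, the proposed Lyapunov function is not $\mathcal C^1$ when there are two or more neurons.

The purpose of this paper is to give a simpler proof of the correct statement, which differs from the printed one in a single constant. We write the new state error as a convex combination of the old one and a strictly contracted vector. A weighted norm of the error then decreases at every admissible step. No Lyapunov equation is needed, and no result of the source paper is used. The theorem covers every tuning that the original argument certifies once its coefficients are repaired.

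The ingredients are known. The Lipschitz bounds on the gates, and the use of the update gate as a convex weight, come from Bonassi et al. (2021a,b). Weighted maximum norms for nonnegative matrices are classical (Bertsekas and Tsitsiklis, 1989). Smoothing a maximum norm by a $q$-norm is a device of Molchanov and Pyatnitskiy (1989) and Blanchini and Miani (1999).

### 1.1 Notation

Without subscript, $\|\cdot\|$ is the **maximum norm** or the matrix norm it induces, while $\|\cdot\|_q$ is the $q$-norm. A prime denotes transposition, and $x^+$ is the value of $x$ at the next time step. The product $\circ$, quotients of vectors and vector inequalities are componentwise. So are $\sigma(t)=1/(1+e^{-t})$ and $\phi(t)=\tanh t$, whose Lipschitz constants are $\frac14$ and $1$.

## 2. Model

Consider the single-layer GRU

$$
\begin{aligned}
x^+&=z\circ x+(1-z)\circ r, & r&=\phi\big(W_ru+U_r(f\circ x)+b_r\big),\\
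z&=\sigma(W_zu+U_zx+b_z), & f&=\sigma(W_fu+U_fx+b_f),\\
y&=U_ox+b_o,
\end{aligned}\tag{1}
$$

with $x\in\mathbb R^n$ and $u,y\in\mathbb R^p$. Let $\mathcal X=[-1,1]^n$ and, for $\star\in\{z,f\}$,

$$
\bar\sigma_\star=\sigma\big(\|[W_\star\ \ U_\star\ \ b_\star]\|\big),\qquad
\bar\phi_r=\phi\big(\|[W_r\ \ U_r\ \ b_r]\|\big),\qquad
\kappa=\frac{1+\bar\phi_r}{4(1-\bar\sigma_z)} .
$$

Note that $\frac12\le\bar\sigma_z<1$. If $x\in\mathcal X$ and $\|u\|\le1$, monotonicity of $\sigma$ and $\phi$ gives

$$
0<z_j\le\bar\sigma_z,\qquad 0<f_j\le\bar\sigma_f,\qquad \|r\|\le\bar\phi_r. \tag{2}
$$

In this notation, the δISS condition of Bonassi et al. (2021a) is

$$
\|U_r\|\big(\tfrac14\|U_f\|+\bar\sigma_f\big)+\kappa\|U_z\|<1. \tag{3}
$$

It is assumed only in Corollary 1(iii).

## 3. Observer design

### 3.1 Augmented model and weak detector

Given a reference $y^0$, the augmented system $\Sigma_a$ consists of (1) and

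$$
\xi^+=\xi+y^0-y,\qquad u=v+\xi .
$$

Its input is $v$, its state is $x_a=[x',\xi']'$, and both $y$ and $\xi$ are measured. The observer $\mathcal O_a$ of the source paper has state $\hat x_a=[\hat x',\hat\xi']'$. With $\hat u=v+\hat\xi$ and $\hat y=U_o\hat x+b_o$, its equations are

$$
\begin{aligned}
\hat x^+&=\hat z\circ\hat x+(1-\hat z)\circ\hat r,\qquad \hat r=\phi\big(W_r\hat u+U_r(\hat f\circ\hat x)+b_r\big),\\
\hat z&=\sigma\big(W_z\hat u+U_z\hat x+b_z+L_{z\xi}(\xi-\hat\xi)+L_{zy}(y-\hat y)\big),\\
\hat f&=\sigma\big(W_f\hat u+U_f\hat x+b_f+L_{f\xi}(\xi-\hat\xi)+L_{fy}(y-\hat y)\big),\\
\hat\xi^+&=\hat\xi+y^0-\hat y+L_{\xi y}(y-\hat y)+L_{\xi\xi}(\xi-\hat\xi).
\end{aligned}\tag{4}
$$

Write $e=x_a-\hat x_a=[e_x',e_\xi']'$. We call $(x_a,\hat x_a,v)$ *admissible* if $x,\hat x\in\mathcal X$, $\|u\|\le1$ and $\|\hat u\|\le1$.

**Definition 1** (Bonassi et al., 2021b, Definition 2). Let $x_a^0$ be an equilibrium of $\Sigma_a$ for $v=0$. An observer is a *weak detector* of $\Sigma_a$ if:

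1. its update map is $\mathcal C^1$, and it leaves $\hat x_a=x_a^0$ fixed when $x_a=x_a^0$ and $v=0$;
2. there are $V_e\in\mathcal C^1$ and $a_e,b_e,c_e\in\mathcal K_\infty$ such that, at every admissible triple,

$$
\begin{gathered}
a_e(\|e\|_2)\le V_e(x_a,\hat x_a)\le b_e(\|e\|_2),\\
V_e(x_a^+,\hat x_a^+)-V_e(x_a,\hat x_a)\le-c_e(\|e\|_2).
\end{gathered}\tag{5}
$$

If such an observer exists, $\Sigma_a$ is *weakly detectable*.

For $\star\in\{z,f\}$, set $\tilde U_\star=U_\star-L_{\star y}U_o$ and $\tilde W_\star=W_\star-L_{\star\xi}$. Let

$$
\beta=\|U_o\|\,\|I+L_{\xi y}\|,\qquad \gamma=\|I-L_{\xi\xi}\|,\qquad
A_\delta(a)=\begin{bmatrix}1-\delta&a\\ \beta&\gamma\end{bmatrix}.
$$

We can now state the main result. All the results of this section are proved in the Appendix.

**Theorem 1.** *Suppose that, for some $\delta>0$,*

$$
\|U_r\|\big(\tfrac14\|\tilde U_f\|+\bar\sigma_f\big)+\kappa\|\tilde U_z\|\le1-\delta \tag{6}
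$$

*and $A_\delta(\alpha)$ is Schur stable, where*

$$
\alpha=\kappa\|\tilde W_z\|+\|W_r\|+\tfrac14\|U_r\|\,\|\tilde W_f\|. \tag{7}
$$

*Then $\mathcal O_a$ is a weak detector of $\Sigma_a$ with respect to any equilibrium. One can take $a_e,b_e,c_e$ quadratic and $V_e=\|De\|_q^2$, for a positive diagonal matrix $D$ and an even integer $q$.*

Theorem 2 of the source paper asserts the weak-detector property under the same hypotheses, but with $\alpha$ replaced by

$$
\alpha_0=\tfrac14\|\tilde W_z\|\big(1+\|W_r\|+\tfrac14\|U_r\|\,\|\tilde W_f\|\big).
$$

We call these the *printed hypotheses*. The constant $\alpha_0$ vanishes when $L_{z\xi}=W_z$, although $e_\xi$ still enters the state error through $W_r$. Section 4 turns this observation into a counterexample.

### 3.2 Tuning of the gains

The Schur condition amounts to one scalar inequality.

**Proposition 1.** *Let $0<\delta\le1$ and $a\ge0$. Then $A_\delta(a)$ is Schur stable if and only if $a\beta<\delta(1-\gamma)$.*

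*Remark 1.* Theorem 1 loses nothing with respect to the original argument. Collect the bounds (A.2)–(A.3) of the source paper correctly, using (6) and $1-\bar\sigma_z\le z_j\le\bar\sigma_z$. The resulting comparison matrix is $A_{\bar\delta}(\bar\alpha)$, with

$$
\bar\delta=(1-\bar\sigma_z)\delta,\qquad
\bar\alpha=(1-\bar\sigma_z)\kappa\|\tilde W_z\|+\bar\sigma_z\big(\|W_r\|+\tfrac14\|U_r\|\,\|\tilde W_f\|\big).
$$

Since $\bar\alpha\ge(1-\bar\sigma_z)\alpha$, Proposition 1 shows that $A_\delta(\alpha)$ is Schur stable whenever $A_{\bar\delta}(\bar\alpha)$ is.

The source paper selects the gains by minimizing $\|A_\delta(\alpha_0)\|_2$ subject to the printed hypotheses. A merely feasible point of this problem need not give a weak detector, but the following conclusions remain valid.

**Corollary 1.**

*(i) Under the printed hypotheses, $\Sigma_a$ is weakly detectable. A weak detector is obtained by setting $L_{\xi y}=-I$ and keeping all the other gains.*

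*(ii) Every global minimizer of the above problem makes $\mathcal O_a$ a weak detector.*

*(iii) If (3) holds, $\mathcal O_a$ is a weak detector for $L_{zy}=L_{fy}=0$, $L_{\xi y}=-I$, $\|I-L_{\xi\xi}\|<1$, and arbitrary $L_{z\xi}$ and $L_{f\xi}$.*

The constant $\kappa$ grows exponentially with the weights of the update gate. A small addition to the proof replaces it by a constant below $2$.

**Proposition 2.** *Theorem 1 remains true if $\kappa$ is replaced, in both (6) and (7), by $\bar\sigma_z(1+\bar\phi_r)$, which never exceeds $\kappa$.*

## 4. Counterexamples

### 4.1 The printed statement

Let $n=p=1$ and

$$
W_r=\operatorname{artanh}\tfrac12,\qquad U_o=1,\qquad L_{\xi y}=-2,\qquad L_{\xi\xi}=\tfrac12,
$$

with all other weights, biases and gains equal to zero. The network satisfies (3), and (6) holds with $\delta=\frac12$. Since $\alpha_0=0$, the matrix $A_\delta(\alpha_0)$ is triangular, with both eigenvalues equal to $\frac12$. The printed hypotheses therefore hold.

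For $y^0=v=0$, the state $x_a=0$ is an equilibrium. Take the admissible estimate $\hat x=\frac12$, $\hat\xi=1$. Then $\hat z=\hat r=\frac12$, and (4) gives

$$
\hat x^+=\tfrac12,\qquad \hat\xi^+=1-\tfrac12+1-\tfrac12=1 .
$$

Both $x_a$ and $\hat x_a$ are stationary while $e\ne0$, so no function $V_e$ can satisfy (5). Hence Theorem 2 of the source paper is false as printed.

### 4.2 A natural repair

One might read $\alpha_0$ as a misprint for

$$
\alpha_1=\tfrac14(1+\bar\phi_r)\|\tilde W_z\|+\|W_r\|+\tfrac14\|U_r\|\,\|\tilde W_f\|,
$$

which is (7) without the factor $1/(1-\bar\sigma_z)$. This reading also fails, as shown in the Appendix.

**Proposition 3.** *There are a network with $n=p=1$ and observer gains such that (3) and (6) hold and $A_\delta(\alpha_1)$ is Schur stable, but $\mathcal O_a$ is not a weak detector.*

## 5. Conclusions

The weak-detector theorem for GRUs with integral action is false as printed, and it becomes true when one constant is corrected. The corrected theorem follows from a one-step contraction in a weighted maximum norm, which also supplies the $\mathcal C^1$ Lyapunov function required by the definition. The original claim of weak detectability and the globally optimal tunings are unaffected. As in the source paper, the guarantee concerns admissible states and inputs. The MPC design itself has not been re-examined here.

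## Appendix A. Proofs

### Proof of Theorem 1

*Error equations.* Fix an admissible triple. Subtracting (4) from the equations of $\Sigma_a$ gives

$$
\begin{aligned}
e_x^+&=z\circ e_x+(1-z)\circ d,\qquad d:=r-\hat r+\frac{z-\hat z}{1-z}\circ(\hat x-\hat r),\\
e_\xi^+&=-(I+L_{\xi y})U_oe_x+(I-L_{\xi\xi})e_\xi .
\end{aligned}\tag{A.1}
$$

The arguments of the gate $\star\in\{z,f\}$ and of its estimate differ by $\Delta_\star=\tilde U_\star e_x+\tilde W_\star e_\xi$. Those of $r$ and $\hat r$ differ by $W_re_\xi+U_r\big(f\circ e_x+(f-\hat f)\circ\hat x\big)$. Also, $\|\hat x-\hat r\|\le1+\bar\phi_r$, because $\hat u$, $\hat x$ and $\hat f$ have norm at most one. The Lipschitz bounds, together with (2), (6) and (7), give

$$
\begin{aligned}
\|d\|&\le\|W_r\|\|e_\xi\|+\|U_r\|\big(\bar\sigma_f\|e_x\|+\tfrac14\|\Delta_f\|\big)+\kappa\|\Delta_z\|\\
&\le(1-\delta)\|e_x\|+\alpha\|e_\xi\|.
\end{aligned}\tag{A.2}
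$$

*Contraction.* The matrix $A=A_\delta(\alpha)$ is nonnegative and Schur stable. Hence $w=\sum_{k\ge0}A^k[1,1]'$ is positive and $Aw=w-[1,1]'\le\mu w$ for some $\mu\in[0,1)$. Let $D=\operatorname{diag}(I_n/w_1,\,I_p/w_2)$ and $s=\|De\|$, so that $\|e_x\|\le w_1s$ and $\|e_\xi\|\le w_2s$.

By (A.1) and (A.2), the two rows of $Aw\le\mu w$ give $\|d\|\le\mu w_1s$ and $\|e_\xi^+\|\le\mu w_2s$. Each component of $e_x^+$ is a convex combination of those of $e_x$ and $d$, with weight at most $\bar\sigma_z$ on the former. Therefore

$$
\|De^+\|\le\lambda\|De\|,\qquad \lambda=\bar\sigma_z+(1-\bar\sigma_z)\mu\in(\mu,1).
$$

*Smoothing.* Choose an even $q\ge2$ with $\rho=(n+p)^{1/q}\lambda<1$. Then

$$
\|De^+\|_q\le(n+p)^{1/q}\|De^+\|\le\rho\|De\|\le\rho\|De\|_q .
$$

The function $V_e=\|De\|_q^2$ is smooth for $e\neq0$ and homogeneous of degree two, so it is $\mathcal C^1$. As a squared norm, it lies between $c_1\|e\|_2^2$ and $c_2\|e\|_2^2$ for some $c_1,c_2>0$. Thus (5) holds with $c_e(t)=(1-\rho^2)c_1t^2$. Finally, (4) is smooth and reduces to $\Sigma_a$ when $\hat x_a=x_a$, which gives item 1 of Definition 1. ∎

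### Proof of Proposition 1

If $A_\delta(a)$ is Schur stable, the series above gives $w>0$ with $aw_2<\delta w_1$ and $\beta w_1<(1-\gamma)w_2$. Multiplying these inequalities yields $a\beta<\delta(1-\gamma)$.

Conversely, this inequality forces $\gamma<1$ and allows us to pick $\theta>\beta/(1-\gamma)$ with $a\theta<\delta$. For $T=\operatorname{diag}(1,\theta)$ we then have $\|T^{-1}A_\delta(a)T\|<1$. ∎

### Proof of Corollary 1

If (6) holds, $\beta=0$ and $\gamma<1$, then $A_\delta(\alpha)$ is triangular and Schur stable, so Theorem 1 applies. We check these three conditions in each case.

(i) The printed hypotheses give (6) and, by Proposition 1, $\gamma<1$. Neither involves $L_{\xi y}$, and $L_{\xi y}=-I$ gives $\beta=0$.

(ii) A feasible point satisfies (6) and $\gamma<1$. Its cost is at least $\sqrt{(1-\delta)^2+\beta^2}$, the length of the first column of $A_\delta(\alpha_0)$. Resetting $L_{z\xi}=W_z$, $L_{\xi y}=-I$ and $L_{\xi\xi}=I$ gives a feasible point of cost $1-\delta$. Hence $\beta=0$ at every global minimizer.

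(iii) For these gains, $\beta=0$, $\gamma<1$, and (3) gives (6) for some $\delta>0$. ∎

### Proof of Proposition 2

The comparison with $\kappa$ follows from $4\bar\sigma_z(1-\bar\sigma_z)\le1$.

Fix a component $j$ and let $m=\min(z_j,\hat z_j)\le\bar\sigma_z$. The first line of (A.1), with system and observer exchanged if $\hat z_j<z_j$, reads

$$
e_{x,j}^+=m\,e_{x,j}+(1-m)d_j,\qquad d_j:=r_j-\hat r_j+\frac{z_j-\hat z_j}{1-m}\,t_j .
$$

Here $t_j$ is either $\hat x_j-\hat r_j$ or $x_j-r_j$, so $|t_j|\le1+\bar\phi_r$.

The derivative of $\sigma$ is $\sigma(1-\sigma)$. By the mean value theorem, $|z_j-\hat z_j|=\zeta(1-\zeta)|\Delta_{z,j}|$ for some $\zeta\in[m,1)$. We claim that $\zeta(1-\zeta)\le\bar\sigma_z(1-m)$. This is immediate if $\zeta\le\bar\sigma_z$. Otherwise $\zeta>\bar\sigma_z\ge\frac12$, and so $\zeta(1-\zeta)\le\bar\sigma_z(1-\bar\sigma_z)\le\bar\sigma_z(1-m)$.

Thus the new vector $d$ satisfies (A.2) with $\bar\sigma_z(1+\bar\phi_r)$ in place of $\kappa$. Since $m\le\bar\sigma_z$, the rest of the proof of Theorem 1 is unchanged. ∎

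### Proof of Proposition 3

Let $M=1.9$ and $K>38$. Set

$$
\begin{gathered}
W_z=K,\qquad W_r=-K,\qquad b_r=-K/4,\qquad U_o=1,\\
L_{z\xi}=K-K^2,\qquad L_{\xi y}=-1-M/K^2,\qquad L_{\xi\xi}=1,
\end{gathered}
$$

and let all other parameters be zero. Then (3) holds, (6) holds with $\delta=1$, and $\gamma=0$. Moreover $\alpha_1\beta\le M/2+M/K<1$, so $A_\delta(\alpha_1)$ is Schur stable by Proposition 1.

Choose $v$ so that $u=v+\xi$ repeats the values $-\frac12,\ 0,\ \frac12,\ (\ln3)/K$ at times $0,1,2,3$ modulo $4$. The period map of $x$ is an affine contraction of $[-1,1]$ into its interior, so there is a $4$-periodic solution in $(-1,1)$. As $K\to\infty$, the pairs $(z,r)$ along it tend to

$$
(0,1),\qquad(\tfrac12,-1),\qquad(1,-1),\qquad(\tfrac34,-1).
$$

Consequently $x(1)\to1$, $x(2)\to0$ and $x(3)\to0$.

Along this solution the error dynamics are smooth and $4$-periodic. In the coordinates $(e_x,\,K^2e_\xi/M)$, their Jacobian at $e=0$ is, by (A.1),

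$$
\begin{bmatrix}z&Mz(1-z)(x-r)-\frac MK(1-z)(1-r^2)\\1&0\end{bmatrix}.
$$

The product over one period therefore tends to

$$
\begin{bmatrix}\frac34&\frac{3M}{16}\\1&0\end{bmatrix}
\begin{bmatrix}1&0\\1&0\end{bmatrix}
\begin{bmatrix}\frac12&\frac M2\\1&0\end{bmatrix}
\begin{bmatrix}0&0\\1&0\end{bmatrix}
=\frac M2\begin{bmatrix}\frac34+\frac{3M}{16}&0\\1&0\end{bmatrix},
$$

which has the eigenvalue $0.95\cdot1.10625>1$. A fixed point of a smooth map is Lyapunov unstable if the Jacobian there has spectral radius greater than one (LaSalle, 1986). Hence $e=0$ is unstable for large $K$.

On the other hand, every trajectory with small $e(0)$ remains admissible. Indeed, $\hat x$ stays in $\mathcal X$ by convexity, $|u|\le\frac12$, and $|e_\xi^+|=M|e_x|/K^2\le\frac12$. If $\mathcal O_a$ were a weak detector, (5) would give $a_e(\|e(k)\|_2)\le b_e(\|e(0)\|_2)$ for all $k$, contradicting instability. ∎
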